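# Minimax Signal Detection in Sparse Additive Models with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized additive model passes a sum of univariate functions through a link. In estimation, an unknown link as smooth as the components is known to cost nothing. We show that in signal detection it costs a power of the sample size. For a fixed number $s\ge2$ of active components of Sobolev smoothness $\alpha$ and a link of Hölder smoothness $\beta$, we determine the minimax separation rate up to constants, nonasymptotically in the sample size and the dimension. The cost of the link disappears at $\beta=1+\max\{\alpha,1\}$, and only at this value do our bounds differ by a logarithmic factor. For monotone links and $\alpha\le2$ we determine the rate up to logarithms. Its exponent is given by a linear program and can depend on the sparsity.

## 1 Introduction

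The generalized additive model of Hastie and Tibshirani [7] has two ingredients, an additive predictor and a link function. The theory of signal detection has concentrated on the first. Consider the white noise model
$$dY_x=f(x)\,dx+n^{-1/2}dB_x,\qquad x\in[0,1]^p,$$
with
$$f(x)=g\Big(\sum_{j\in S}u_j(x_j)\Big).$$
The support $S$, the components $u_j$ and the link $g$ are all unknown. We ask how large $\|f\|_2$ must be for $f$ to be distinguishable from zero.

The corresponding estimation problem is well understood. Horowitz and Mammen [9] showed that if the link and the components have the same integer smoothness $\alpha\ge2$, the univariate squared-error rate $n^{-2\alpha/(2\alpha+1)}$ is attainable. Baraud and Birgé [2] showed that for Lipschitz links the risk is, up to a logarithm, at most the sum of the risks of the separate layers. Juditsky, Lepski and Tsybakov [12] found slower rates for composite functions under sup-norm loss.

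Detection has been studied when $g$ is the identity. Ingster and Lepski [10] obtained rates and Gayraud and Ingster [6] obtained sharp constants. Kotekal and Gao [13] established the nonasymptotic rate for every sparsity and every reproducing kernel Hilbert space. They emphasize that sparsity and smoothness interact in testing although they do not in estimation. This suggests asking whether the link and the components interact as well. We are not aware of earlier work on this question. For $\alpha=\beta=2$ and fixed $p$, the known testing and estimation rates leave the whole range from $n^{-8/9}$ to $n^{-4/5}$ open for the squared separation.

We make two contributions. First, we determine the separation rate for general smooth links. In the example above it is $n^{-16/19}$. Second, we determine the rate, up to logarithms, for monotone links. Monotonicity reduces the cost of the link but need not remove it, and the number of active components then enters the exponent of $n$.

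### 1.1 Notation

The parameters $\alpha>1/2$, $\beta\ge1$ and $s\ge2$ are fixed. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on them. A subscript $\eta$ indicates further dependence on $\eta$. We write $\|\cdot\|$ for the $L^2$ norm, $|U|$ for Lebesgue measure and $\Pi_W$ for orthogonal projection onto $W$. A dyadic number is an integer power of $2$. Put
$$\ell=\log(1+p),\qquad k=\lceil\beta\rceil-1,\qquad \beta_*=1+(\alpha\vee1).$$
We assume $p\ge s$ and $\ell\le n$. The problem is trivial for larger $\ell$, as in [13].

### 1.2 Setup

**Parameter space.** Let $\mathcal B$ consist of the mean-zero functions in the unit ball of the Sobolev space $W_2^\alpha[0,1]$. As in [13], let
$$\mathcal F_s=\Big\{\sum_{j\in S}u_j(x_j): |S|\le s,\ u_j\in\mathcal B\Big\}.$$
We use three standard facts [4].

- $\mathcal B$ is bounded in a Hölder space of positive exponent.
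- Its sup-norm entropy at radius $r\le1$ is $O(r^{-1/\alpha})$.
- There are spaces $V_\nu$ of dimension $\nu$ that approximate $\mathcal B$ in $L^2$ with error $O(\nu^{-\alpha})$.

Let $\mathcal G_\beta$ be the set of $g\in C^k(\mathbb R)$ such that $|g(0)|\le1$, $|g^{(i)}|\le1$ for $1\le i\le k$, and $|g^{(k)}(t)-g^{(k)}(t')|\le|t-t'|^{\beta-k}$. Define
$$\mathcal L_s=\{g\circ h:\ g\in\mathcal G_\beta,\ h\in\mathcal F_s\}.$$
Let $\mathcal M_s$ be the subclass in which $g$ is nondecreasing. Then $\mathcal F_s\subset\mathcal M_s\subset\mathcal L_s$.

**Problem.** For a class $\mathcal C$, the minimax testing risk is
$$\mathcal R(\mathcal C,\varepsilon)=\inf_\varphi\Big\{P_0\{\varphi=1\}+\sup_{f\in\mathcal C,\ \|f\|\ge\varepsilon}P_f\{\varphi=0\}\Big\}.$$
Following [1, 13], we call $\varepsilon^*$ the minimax separation rate if, for every $\eta\in(0,1)$, we have $\mathcal R(\mathcal C,C_\eta\varepsilon^*)\le\eta$ and $\mathcal R(\mathcal C,c_\eta\varepsilon^*)\ge1-\eta$.

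## 2 Minimax rates

### 2.1 A first guess

For fixed $s$, the squared rate of [13] over $\mathcal F_s$ is $\ell/n+(\sqrt\ell/n)^{4\alpha/(4\alpha+1)}$. By analogy with estimation, one might expect a link merely to replace $\alpha$ by $\alpha\wedge\beta$. The true rate has a third term:
$$\psi^2=\frac{\ell}{n}+\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{4(\alpha\wedge\beta)}{4(\alpha\wedge\beta)+1}}+n^{-\frac{4\alpha\beta}{4\alpha\beta+\beta_*}}.\tag{1}$$

Heuristically, a link of amplitude $\delta^\beta$ can oscillate at scale $\delta$. The signal then lies near a space of dimension $1/\delta$, which is determined by $h$ up to precision $\delta$. There are about $\exp(\delta^{-1/\alpha})$ such spaces. Thus the entropy of the components takes the role that $\log p$ has in [13], and the balance is
$$n\delta^{2\beta}\asymp\sqrt{\delta^{-1}\delta^{-1/\alpha}}+\delta^{-1/\alpha}.$$
The cases $\alpha\ge1$ and $\alpha<1$ correspond to the bulk and tail regimes of [13].

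### 2.2 Preliminaries

We use two standard tools, the second moment method [11] and multiple testing over subspaces [3]. Their short proofs are in the appendix.

**Lemma 1.** Let $f$ be a random function and $f'$ an independent copy. Suppose that, with probability at least $c_0$, we have $\pm f\in\mathcal C$ and $\|f\|\ge\varepsilon$. Then
$$\mathcal R(\mathcal C,\varepsilon)\ge1-\frac1{2c_0}\sqrt{\mathbb E\cosh(n\langle f,f'\rangle)-1}.$$

Both $\mathcal L_s$ and $\mathcal M_s$ are symmetric, as one sees by replacing $(g,h)$ with $(-g(-\,\cdot),-h)$.

A *weighted family* is a countable family of finite-dimensional subspaces $W\subset L^2([0,1]^p)$ with weights $\Delta_W\ge1$ satisfying $\sum_W e^{-\Delta_W}\le1$. Put
$$\operatorname{cost}(W)=\sqrt{\Delta_W\dim W}+\Delta_W .$$

**Lemma 2.** Given a weighted family, there is a test with Type I error at most $\eta/2$ whose Type II error is at most $\eta/2$ whenever $n\|\Pi_Wf\|^2\ge C_\eta\operatorname{cost}(W)$ for some $W$.

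### 2.3 Lower bound

**Theorem 1.** For every $\eta\in(0,1)$, we have $\mathcal R(\mathcal L_s,c_\eta\psi)\ge1-\eta$.

For $\alpha\ge1$ the last term of (1) equals $n^{-4\beta/(4\beta+1+1/\alpha)}$. The effective dimension $1+1/\alpha$ also occurs in sup-norm estimation; see [12] and the discussion in [9, Section 2]. From [12] we borrow the device of keeping one component linear. Their hypotheses are localized, whereas ours must be spread over the cube. We achieve this with a band-limited random link and a component that is a smoothed random walk.

### 2.4 Upper bound

Fix a dyadic $\delta\le1$ and put $\epsilon=\delta^\beta$. For dyadic $r\le1$, let $\mathcal N_r$ be a sup-norm $r$-net of $\mathcal F_s$ whose log-cardinality is $O(r^{-1/\alpha}+\ell)$. For each $v\in\mathcal N_r$ we use two kinds of spaces.

*First kind.* For dyadic $\lambda\in[r,1]$, take all functions $Q\circ v$, where $Q$ is piecewise polynomial of degree at most $k$ on the grid of mesh $\lambda/2$ in $[-2,2)$. Such spaces were used for estimation in [2]. Here
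$$\dim W\lesssim1/\lambda,\qquad \Delta_W\asymp r^{-1/\alpha}+\ell.$$

*Second kind.* Choose a support $S$ and disjoint intervals $J_1,\dots,J_q\subset[-2,2)$ with endpoints in $r\mathbb Z$. Choose signs $\sigma_1,\dots,\sigma_q$. Finally, choose $\nu=\lceil(2^i/\epsilon)^{1/\alpha}\rceil$ with $i\in\mathbb Z$, or else $\nu=i=0$. Take the span of
$$v^b\,1_{J_m}(v)\quad(0\le b\le k,\ m\le q),\qquad\quad \phi(x_j)\sum_m\sigma_m1_{J_m}(v)\quad(\phi\in V_\nu,\ j\in S).$$
Here
$$\dim W\lesssim q+\nu,\qquad\Delta_W\asymp r^{-1/\alpha}+\ell+q\log\big(e+\tfrac1{qr}\big)+|i|.$$

Counting the choices shows that these spaces form a weighted family when the constants in the weights are large enough. The second kind is used when $h$ concentrates near steep zeros of $g$. There $f$ resembles an additive function multiplied by a pattern of signs.

**Proposition 1.** Let $R^2=\ell^2+\ell\epsilon^{-1/\alpha}+\ell/\delta+\delta^{-\beta_*/\alpha}$. Suppose $f\in\mathcal L_s$ and $\|f\|\ge C_0\epsilon$ for a sufficiently large constant $C_0$. If $\beta\ne\beta_*$, some space in the family satisfies
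$$\operatorname{cost}(W)\lesssim R\,\epsilon^{-2}\|\Pi_Wf\|^2 .$$
If $\beta=\beta_*$, the same holds with an extra factor $\log^C(e/\epsilon)$.

**Theorem 2.** Let $\eta\in(0,1)$. If $\beta\ne\beta_*$, then $\mathcal R(\mathcal L_s,C_\eta\psi)\le\eta$, so $\psi$ is the minimax separation rate. If $\beta=\beta_*$, then $\mathcal R(\mathcal L_s,C_\eta\psi\log^C(en))\le\eta$.

### 2.5 Special cases

**Smooth links.** If $\beta>\beta_*$, then $\psi$ is the rate of [13] and the link is free. If $\beta<\beta_*$ and $p$ is at most polynomial in $n$, the link costs a power of $n$.

**Equal smoothness.** If $\alpha=\beta=2$, then $\psi^2\asymp n^{-16/19}$ throughout the range $\log p\lesssim n^{2/19}$. In this range the unknown support has no effect on the rate.

**Lipschitz links.** If $\alpha=\beta=1$ and $p$ is fixed, then $\psi^2\asymp n^{-2/3}$. This is the univariate estimation rate.

## 3 Monotone links

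The priors behind Theorem 1 use oscillating links, while the links used in practice are monotone. In this section we assume $1/2<\alpha\le2$ and put $a=1-1/(2\alpha)$.

### 3.1 Preliminaries

**Definition 1.** Let $\zeta_s$ be the minimum of $2\alpha\beta z_0+\sum_{j=1}^sz_j$ over $z_0\in\mathbb R$ and $z_1\ge\dots\ge z_s\ge0$, subject to
$$(z_0-az_i)+\sum_{j>i}z_j\ge1\quad(1\le i\le s),\tag{2}$$
$$(z_0-az_1)-z_1+2\sum_{j=1}^s z_j\ge2.\tag{3}$$
Put $\zeta=4\alpha\wedge\zeta_s$.

**Lemma 3.**

(i) The sequence $\zeta_s$ is nonincreasing, and
$$2\alpha\beta+\frac12<\zeta_s\le2\alpha\beta+\frac{s+(2\alpha-1)\beta}{2s-1}.$$
The upper bound is an equality when $s=2$ and $\beta\le2$.

(ii) Suppose a point satisfies the constraints with each $z_0-az_i$ replaced by its positive part. Then there is a feasible point with $z_0\ge az_1$ whose objective value is no larger.

### 3.2 Lower bound

**Theorem 3.** For every $\eta\in(0,1)$,
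$$\mathcal R\big(\mathcal M_s,\ c_\eta\, n^{-\zeta/(2\zeta+2)}\log^{-C}(en)\big)\ge1-\eta.$$

The prior uses an exponential link to concentrate the signal on a product of $s$ random sets. Constraint (2) defeats a search over the $i$ smallest of these sets. Constraint (3) defeats the marginal $\chi^2$ tests.

### 3.3 Upper bound

These two kinds of tests are enough.

**Theorem 4.** For every $\eta\in(0,1)$,
$$\mathcal R\big(\mathcal M_s,\ C_\eta\, n^{-\zeta/(2\zeta+2)}\log^{C}(enp)\big)\le\eta.$$

Thus the squared rate over $\mathcal M_s$ is $n^{-\zeta/(\zeta+1)}$, up to powers of $\log(enp)$.

### 3.4 Special cases

By Lemma 3, a monotone link leaves the exponent of [13] unchanged for every fixed $s$ if and only if $\beta\ge2-1/(4\alpha)$. Below this threshold, the exponent takes infinitely many values as $s$ varies.

For $\alpha=\beta=1$ and $s=2$, the squared rates, up to logarithms, are as follows.

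| Identity link | Unknown monotone link | Unknown link |
|---|---|---|
| $n^{-4/5}$ | $n^{-3/4}$ | $n^{-2/3}$ |

As $s$ increases, the middle exponent decreases to $5/7$ and the other two do not change.

## 4 Discussion

Three questions about the rates remain open. We do not know whether a logarithm is necessary at $\beta=\beta_*$. Our constants depend on $s$, so the results do not describe the transition at $s\asymp\sqrt p$ found in [13]. For monotone links, the assumption $\alpha\le2$ is used in counting the peaks of a component (Lemma 6), and smoother components may lead to a different linear program. Our tests also search over exponentially many spaces, and we make no claim about efficient procedures.

## 5 Proofs

### 5.1 Minimax upper bound

The following lemma, proved in the appendix, approximates a link in relative error.

**Lemma 4.** There is a constant $M_0$ with the following property. If $g\in\mathcal G_\beta$ and $J$ is a compact interval with $\sup_J|g|\ge M_0|J|^\beta$, then some polynomial $P$ of degree at most $k$ satisfies $|g-P|\le|g|/8$ on $J$.

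**Proof of Proposition 1.** Write $f=g\circ h$. For a constant $T\ge1$, replacing $(g,h)$ by $(T^{-\beta}g(T\,\cdot),h/T)$ multiplies $f$ by a constant. We may therefore assume $|h|\le1/2$. Put $\rho=\|f\|$, and for $B\subset\mathbb R$ put $\mathcal E(B)=\int f^21_B(h)$. Choose $v_r\in\mathcal N_r$ with $\|h-v_r\|_\infty\le r$.

We say that $W$ *captures $B$ with tolerance $\tau$* if there are $U\supset h^{-1}(B)$ and $G\in W$, vanishing off $U$, such that
$$\|(f-G)1_U\|\le\tfrac12\|f1_U\|+C\tau.$$
In that case
$$\|\Pi_Wf\|^2\ge\|f\|^2-\|f-G\|^2\ge\tfrac12\mathcal E(B)-C\tau^2.\tag{4}$$

*Step 1: cells.* We use a stopping-time decomposition in the manner of Fefferman and Phong [5]. Let $2I$ and $3I$ denote the concentric dilates of an interval $I$. Call a dyadic interval $I\subset[-1,1)$ of length $\lambda\in[\delta,1]$ *large* if $\sup_{3I}|g|\ge M\lambda^\beta$, where $M=4\vee3^\beta M_0$. Intervals of length one are not large.

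The *cells* are the maximal large intervals that meet the range of $h$. On the rest of the range, $|g|<M\epsilon$. The cells therefore carry energy at least $\rho^2/2$.

By maximality, a cell $I$ of length $\lambda$ has $\sup_{3I}|g|\le M(2\lambda)^\beta$. Let $P_I$ be the polynomial given by Lemma 4 on $3I$. Taylor's theorem and Markov's inequality for polynomials give $\kappa=C\lambda^{\beta-2}$ such that, on $3I$,
$$g\text{ is }\kappa\lambda\text{-Lipschitz},\qquad|P_I'|\le\kappa\lambda,\qquad|P_I''|\le\kappa.$$

For each length $\lambda$, let $q_\lambda\le2/\lambda$ be the number of cells of that length, and put
$$m_\lambda=(\lambda^{\beta-1}/\epsilon)^{1/\alpha},\qquad \iota=\iota_\lambda=1+\min\{\log_2(\lambda/\delta),\log_2(1/\lambda)\}.$$
Then $\sum_\lambda\iota_\lambda^{-2}\le4$. Let $\Lambda=1$ if $\rho\le\sqrt\epsilon$, and $\Lambda=\log(e/\epsilon)$ otherwise. We claim that for every $\lambda$,
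$$q_\lambda\le6\quad\text{or}\quad\log(e\lambda/\delta)\lesssim\iota\Lambda.\tag{5}$$

This is immediate when $\rho>\sqrt\epsilon$. Otherwise, since $f$ is a Hölder function of $s$ variables, $\|f\|_\infty\lesssim\epsilon^c$. The range of $h$ is an interval. If $q_\lambda>6$, it contains $3I$ for some cell $I$ of length $\lambda$, and so $M\lambda^\beta\le\|f\|_\infty$. Hence $\log(1/\delta)\lesssim\log(e/\lambda)$, which proves (5).

*Step 2: short cells.* Let $m_0=\ell\vee\delta^{-1/\alpha}$, and let $B_0$ be the union of the cells with $m_\lambda\le m_0$. Take $r\asymp m_0^{-\alpha}$ with $r\le\delta/4$. Let $U=\{v_r\in\bigcup2I\}$, the union being over these cells.

On $U$ we have $|g(h)-g(v_r)|\lesssim\epsilon m_0^\alpha r\lesssim\epsilon$. Replacing $g$ by its Taylor polynomials on the grid of mesh $\delta/2$ adds an error of at most $\epsilon$. Thus a space of the first kind captures $B_0$ with tolerance $\epsilon$, and
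$$\operatorname{cost}(W)^2\lesssim m_0/\delta+m_0^2\lesssim R^2.$$
If $\beta=1$, this accounts for all cells.

*Step 3: the remaining lengths.* Suppose $m_\lambda>m_0$ and put $\tau=\epsilon/\iota^2$. We show that the cells of length $\lambda$ can be covered by $O(\iota\Lambda)$ sets, each captured with tolerance $\tau$ by a space satisfying
$$\operatorname{cost}(W)^2\lesssim(\iota\Lambda)^C\Psi(\lambda),\qquad\Psi(\lambda)=m_\lambda\big(\ell+\lambda^{-1}+\lambda^{-1/\alpha}\big).\tag{6}$$
After splitting the cells into four classes, we may assume their triples are disjoint.

**Case 1: $m_\lambda\le1/\lambda$.** Take $r\asymp\tau\lambda^{1-\beta}$ with $r\le\lambda/4$, and let $G=\sum_IP_I(v_r)1_{2I}(v_r)$. On $\{v_r\in\bigcup2I\}$ we have $|f-G|\le|f|/8+C\tau$. The function $G$ lies in a space of the first kind with dimension $O(1/\lambda)$ and weight $O(\iota^Cm_\lambda)$. This gives (6).

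**Case 2: $m_\lambda>1/\lambda$.** Take $r\asymp(\tau\lambda^{2-\beta})^{1/2}$ with $r\le\lambda/64$. Then
$$\kappa r^2\asymp\tau,\qquad \lambda/r\asymp\iota(\lambda/\delta)^{\beta/2},\qquad r^{-2/\alpha}\asymp\iota^{2/\alpha}m_\lambda\lambda^{-1/\alpha}.\tag{7}$$
Write $P=P_I$. Call $t\in I$ *flat* if
$$|P'(t)|\le\max\{|P(t)|/(16r),\ 2^{13}\kappa r\},$$
and *steep* otherwise.

The flat points of $I$ form $O(1)$ intervals. Let $I^\flat$ be the union of the intervals of the $r$-grid that are within distance $r$ of a flat point. If $v_r(x)\in I^\flat$, then $h(x)$ and $v_r(x)$ are both within $3r$ of a flat point $t$. On that neighborhood, $r|P'|\le|P(t)|/16+C\tau$. It follows that
$$|P(h)-P(v_r)|\le|P(h)|/13+C\tau .$$
Hence $G=\sum_IP_I(v_r)1_{I^\flat}(v_r)$ shows that one space of the second kind, with $\nu=0$, captures all flat points.

If $t$ is steep, then $|P'-P'(t)|\le|P'(t)|/2$ within distance $32r$ of $t$. So $P$ has a zero $z$ there, with $|P'(z)|>2^{12}\kappa r$. Choose a dyadic $d$ with $64\kappa d\le|P'(z)|<128\kappa d$. Then $32r<d\le\lambda/64$.

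Group the steep points according to $d$ and to the rank of $z$ among the real zeros of $P_I$. By (5) and (7), the number of nonempty groups is
$$O\big(\min\{q_\lambda,\log(e\lambda/r)\}\big)=O(\iota\Lambda).$$

A group involves at most one zero $z_I$ for each cell. Choose $J_I$ with endpoints in $d\mathbb Z$ such that
$$[z_I-2d,z_I+2d]\subset J_I\subset[z_I-3d,z_I+3d].$$
If $h(x)\in I$ belongs to the group, then $v_d(x)\in J_I$. Conversely, if $v_d(x)\in J_I$, then $|h(x)-z_I|\le4d$. Within this distance of $z_I$, the derivative $P_I'$ has a constant sign $\sigma_I$, and its modulus lies in $[60\kappa d,132\kappa d]$. Therefore
$$G_0=80\kappa d\sum_I\sigma_I(h-z_I)1_{J_I}(v_d)$$
satisfies $|f-G_0|\le|f|/2$ on $\{v_d\in\bigcup J_I\}$.

In $G_0$, replace each component of $h$ by its approximation from $V_\nu$. Choose $2^i\asymp\kappa d\iota^2$ in the definition of $\nu$. This changes $G_0$ by $O(\kappa d\nu^{-\alpha})=O(\tau)$ in $L^2$, and the result lies in a space of the second kind. That space captures the group.

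It remains to bound the costs. For the flat points, read $d=r$. We have $|i|\lesssim\log(e/d)$. By (5) and (7), the intervals contribute $O(\iota\Lambda/\lambda+\log(e/d))$ to the weight. Thus
$$\Delta_W\lesssim d^{-1/\alpha}+\ell+\iota\Lambda/\lambda,\qquad\dim W\lesssim1/\lambda+\iota^Cm_\lambda(d/\lambda)^{1/\alpha}.$$
Now (6) follows from $r\le d\le\lambda$, from (7), and from $\ell\vee\lambda^{-1}\le m_\lambda$.

*Step 4: conclusion.* Either $\mathcal E(B_0)\ge\rho^2/4$, or one of the sets from Step 3 has energy at least $c\rho^2/(\iota^3\Lambda)$. In the first case, (4) and Step 2 finish the proof.

Consider the second case, in which necessarily $\beta>1$. If $\rho>\sqrt\epsilon$, then $\rho\ge\sqrt{C_0}\,\epsilon^{3/4}$. So for any fixed power $C$ we always have $\rho/\Lambda^C\gtrsim\sqrt{C_0}\,\epsilon$. For large $C_0$ the tolerance in (4) is therefore negligible, and
$$\frac{\operatorname{cost}(W)}{\|\Pi_Wf\|^2}\lesssim\iota^C\sqrt{\Psi(\lambda)}\,\epsilon^{-2}.$$
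Finally,
$$\Psi(\lambda)\asymp\epsilon^{-1/\alpha}\big(\ell\lambda^{(\beta-1)/\alpha}+\lambda^{(\beta-\beta_*)/\alpha}\big).$$
Each of these two terms is $O(R^2)$ at $\lambda=\delta$ and at $\lambda=1$. If $\beta\ne\beta_*$, both exponents of $\lambda$ are nonzero. Then $\Psi(\lambda)\lesssim2^{-c\iota}R^2$, which absorbs $\iota^C$. If $\beta=\beta_*$, use $\Psi\lesssim R^2$ and $\iota\lesssim\log(e/\epsilon)$. ∎

**Proof of Theorem 2.** The quantity $R$ decreases in $\epsilon$, and $R\lesssim n\psi^2$ at $\epsilon=\psi$. Choose $\delta$ so that $\epsilon\asymp C_\eta\psi$, with an extra factor $\log^C(en)$ when $\beta=\beta_*$. Then apply Proposition 1 and Lemma 2. If this choice would require $\epsilon>1$, the alternative is empty for large $C_\eta$, because $\mathcal L_s$ is bounded. ∎

### 5.2 Minimax lower bound

**Lemma 5.** For each $\delta\in(0,1]$ there are $H\asymp\delta^{-1/\alpha}$ and a random $u\in\mathcal B$ with the following property. Let $u'$ be an independent copy, and put
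$$o(\omega,\omega')=\int_0^1e^{i(\omega u-\omega'u')/\delta}.$$
Then $\mathbb E\exp(H|o(\omega,\omega')|^2)\le2$ whenever $|\omega|,|\omega'|\in[1,2]$.

*Proof.* Let $\nu=\lfloor c\delta^{-1/\alpha}\rfloor$. If $\nu=0$, take $u=0$ and $H=\log2$. Otherwise, let $\Upsilon$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With independent uniform signs $\sigma_m$, let $u$ be the centered version of
$$\delta\sum_{m=1}^\nu\sigma_m\Upsilon(\nu x-m+1).$$
After integrating by parts, we see that its cosine coefficients satisfy $\mathbb E\theta_j^2\lesssim\delta^2\nu j^{-2}|\widehat{\Upsilon'}(\pi j/\nu)|^2$. Since $\alpha>1/2$,
$$\mathbb E\sum_jj^{2\alpha}\theta_j^2\lesssim\delta^2\nu^{2\alpha}.$$
For small $c$, it follows that $u\in\mathcal B$ with probability at least $1/2$.

Put $\tau_m=\omega\sigma_m-\omega'\sigma_m'$, $Z_m=e^{i(\tau_1+\dots+\tau_m)}$ and $J(\tau)=\int_0^1e^{i\tau\Upsilon}$. Then
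$$|o|=\nu^{-1}\Big|\sum_{m=1}^\nu Z_{m-1}J(\tau_m)\Big|.$$
The number $\varrho=\mathbb Ee^{i\tau_1}=\cos\omega\cos\omega'$ has modulus less than $1/3$. With $b=\mathbb EJ(\tau_1)/(1-\varrho)$, the variables
$$D_m=Z_{m-1}\{J(\tau_m)+b(e^{i\tau_m}-1)\}$$
are martingale differences bounded by $4$. Moreover,
$$\sum_m Z_{m-1}J(\tau_m)=\sum_m D_m-b(Z_\nu-1).$$
Azuma's inequality gives $\mathbb E[\exp(c'\nu|o|^2)-1]\le1/4$ for a small absolute constant $c'$. The integrand is nonnegative, so conditioning on $u,u'\in\mathcal B$ multiplies this bound by at most $4$. ∎

**Proof of Theorem 1.** It suffices to treat each term of (1) separately. Let $\vartheta>0$ be small, depending on $\eta$. Fix $c_1>0$ such that $c_1(x-\frac12)\in\mathcal B$.

*The first two terms.* This part is the usual argument [10, 13]. Let $\phi$ be smooth and supported in $(0,1)$, with mean zero and norm one. Draw $j$ uniformly from $\{1,\dots,p\}$, draw independent signs $\xi_m$, and set
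$$f=A\sum_{m=1}^D\xi_m\phi(Dx_j-m+1).$$
Then $\|f\|=A$. If $A\le cD^{-\alpha}$, then $f\in\mathcal F_s$. If $A\le cD^{-\beta}$, then $f\in\mathcal L_s$, with $h=c_1(x_j-\frac12)$. Also,
$$\mathbb E\cosh(n\langle f,f'\rangle)-1=\frac{\cosh^D(nA^2/D)-1}p\le\frac{\exp\big(nA^2\wedge (n^2A^4/D)\big)-1}p .$$
The right side is at most $\vartheta$ when the exponent is at most $\vartheta\ell$. By Lemma 1, the choice $D=1$ gives the first term of (1). The choice $D\asymp(n/\sqrt\ell)^{2/(4(\alpha\wedge\beta)+1)}$ gives the second.

For the third term, define $\delta$ by $n\delta^{2\beta}=\delta^{-\beta_*/(2\alpha)}$, so that this term equals $\delta^{2\beta}$. Put $A^2=\vartheta\delta^{2\beta}$.

**Case 1: $\alpha<1$.** Let $u_1,u_2$ be independent draws from Lemma 5, and let $U$ be uniform on $[0,2\pi]$. Set
$$f=A\cos\big(\delta^{-1}\{u_1(x_1)+u_2(x_2)\}+U\big)\in\mathcal L_s .$$
Then $\|f\|^2\ge A^2/2$ with probability at least $1/2$. The integral of a complex exponential factors over the two coordinates, so
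$$|\langle f,f'\rangle|\le\frac{A^2}2\sum_\pm|o_1(1,\pm1)\,o_2(1,\pm1)|\le\frac{A^2}4\sum_{j,\pm}|o_j(1,\pm1)|^2.$$
Since $nA^2\asymp\vartheta H$, Jensen's inequality gives $\mathbb E\cosh(n\langle f,f'\rangle)\le2^{C\vartheta}$. Lemma 1 applies.

**Case 2: $\alpha\ge1$.** Let $\chi$ be a real Schwartz function of norm one whose Fourier transform is supported in $\{1\le|\omega|\le2\}$. A product of two translates of $\chi$ has spectrum in $[-4,4]\subset(-2\pi,2\pi)$. Poisson summation therefore gives
$$\sum_{m\in\mathbb Z}\chi(t-m)\chi(t'-m)=\int e^{i\omega(t-t')}\,\mu(d\omega),\tag{8}$$
where $\mu$ is the symmetric probability measure with bounded density $|\hat\chi|^2/(2\pi)$.

Draw $u$ from Lemma 5 and independent signs $\xi_m$. Set
$$h=c_1(x_1-\tfrac12)+u(x_2),\qquad f=A\sum_{m\in\mathbb Z}\xi_m\chi(h/\delta-m)\in\mathcal L_s .$$
By (8), $\mathbb E\|f\|^2=A^2$. Since $|f|\lesssim A$, we have $\|f\|^2\ge A^2/2$ with probability at least $c$.

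Write $\langle f,f'\rangle=A^2\xi^\top G\xi'$, where
$$G_{mm'}=\langle\chi(h/\delta-m),\chi(h'/\delta-m')\rangle.$$
The entries of $G$ are absolutely summable. For uniform $x$, both $h(x)$ and $h'(x)$ have density at most $1/c_1$. Also, $\|\sum_m b_m\chi(\cdot-m)\|_{L^2(\mathbb R)}^2\lesssim\sum_m b_m^2$. Together these give $\|G\|_{\rm op}\lesssim\delta$.

Applying (8) twice and integrating over $x_1$ gives, with $\operatorname{sinc}y=\sin y/y$,
$$\|G\|_F^2=\iint\operatorname{sinc}^2\Big(\frac{c_1(\omega-\omega')}{2\delta}\Big)|o(\omega,\omega')|^2\,\mu(d\omega)\mu(d\omega')\le C\delta\int|o|^2\,dQ.$$
Here $Q$ is the deterministic probability measure obtained by normalizing the weight in the double integral.

Put $t=nA^2=\vartheta\delta^{-(1+1/\alpha)/2}$. Because $\alpha\ge1$, we have $t\|G\|_{\rm op}\le1/2$ for small $\vartheta$. Replacing first $\xi$ and then $\xi'$ by standard Gaussian sequences can only increase the moment generating function. Hence
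$$\mathbb E_{\xi,\xi'}\cosh(t\xi^\top G\xi')\le\det(I-t^2G^\top G)^{-1/2}\le\exp(t^2\|G\|_F^2).$$
Since $t^2\delta\asymp\vartheta^2H$, Jensen's inequality and Lemma 5 bound the expectation of the right side by $2^{C\vartheta^2}$. Lemma 1 completes the proof. ∎

### 5.3 Monotone lower bound

**Proof of Theorem 3.** If $\zeta=4\alpha$, use the first prior of Section 5.2 with the identity link. Otherwise, Lemma 3(ii) provides an optimal point with $z_0\ge az_1$. Put
$$N=n^{1/(1+\zeta_s)},\qquad K_j=\lceil N^{z_0-az_j}\rceil,\qquad b_j=1/\lceil16N^{z_j}\rceil,$$
and let $\nu_j=K_j/b_j$ and $w=\prod_j b_j$. Constraints (2) and (3) imply, for every $i$,
$$N\prod_{j>i}b_j\le K_i,\qquad N^2w^2\lesssim K_ib_i.\tag{9}$$

Let $\phi_0(t)=e^{-1/(1-t^2)}1_{\{|t|<1\}}$ and $\phi=\phi_0/\sum_m\phi_0(\cdot-m)$. For $i\le2$ and $0<b\le1$, we have $|\phi^{(i)}|\lesssim(b+\phi)\log^{2i}(e/b)$. Draw independent uniform subsets $M_j\subset\mathbb Z/\nu_j\mathbb Z$ of size $K_j$, and set
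$$v_j(x)=b_j+\sum_{m\in\mathbb Z:\ m\bmod\nu_j\in M_j}\phi(\nu_jx-m),\qquad f=A\Big(\prod_{j=1}^s v_j(x_j)-\prod_{j=1}^s2b_j\Big).$$

We first check that $f\in\mathcal M_s$. Let $L=\log^4(en)$. The periodic function $\log(v_j/b_j)$ is supported on a set of measure at most $2b_j$, and its derivative of order $i\le2$ is $O(L\nu_j^i)$. By interpolation, its $W_2^\alpha$ norm is
$$O(Lb_j^{1/2}\nu_j^\alpha)=O(LN^{\alpha z_0}).$$
So with $\lambda=c/(LN^{\alpha z_0})$, the centered version of $\lambda\log v_j$ belongs to $\mathcal B$.

Let $\Xi$ be smooth and nondecreasing, equal to $\exp$ on $(-\infty,s]$, and eventually constant. For a suitable centering constant $t_0$, the function $f$ has the link
$$g(t)=A\Big\{\Xi\Big(\frac{t+t_0}\lambda\Big)-\prod_j2b_j\Big\}.$$
This link lies in $\mathcal G_\beta$ when $A^2=\vartheta\lambda^{2\beta}$ and $\vartheta$ is small.

Since $\int v_j=2b_j$ and $\int v_j^2\ge b_j/2\ge8b_j^2$, we have
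$$\|f\|^2\gtrsim A^2w\asymp\vartheta L^{-2\beta}N^{-\zeta_s}.$$
This is the required separation. It also shows that $nA^2w\lesssim\vartheta N$.

Next let $\pi_r=\int\phi(t)\phi(t-r)\,dt$, so that $\pi_{-1}+\pi_0+\pi_1=1$. Then $\langle v_j,v_j'\rangle=b_j(4b_j+D_j)$, where
$$D_j=\sum_{|r|\le1}\pi_r\Big(\frac{\#(M_j\cap(M_j'+r))}{K_j}-b_j\Big)\in[-1,1].$$
Bernstein's inequality holds for sampling without replacement [8]. It shows that $Q_j=K_j\min\{D_j^2/b_j,|D_j|\}$ satisfies $P\{Q_j>y\}\le6e^{-cy}$. Expanding the product gives
$$n|\langle f,f'\rangle|\lesssim\vartheta\sum_{\emptyset\ne T\subset\{1,\dots,s\}}N\prod_{j\in T}|D_j|\prod_{j\notin T}b_j .$$

Fix $T$. If $|D_i|\ge b_i$ for some $i\in T$, take the largest such $i$. By (9), the summand is at most $N|D_i|\prod_{j>i}b_j\le Q_i$. Otherwise take any $i\in T$. Again by (9), the summand is at most $Nw|D_i|/b_i\lesssim\sqrt{Q_i}$.

Thus $n|\langle f,f'\rangle|\lesssim\vartheta(1+\sum_jQ_j)$, and so $\mathbb E\cosh(n\langle f,f'\rangle)-1\lesssim\vartheta$. Lemma 1 completes the proof. ∎

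### 5.4 Monotone upper bound

**Lemma 6.** Let $1/2<\alpha\le2$, $u\in\mathcal B$ and $\lambda>0$. Suppose $|\{u>y-\lambda\}|\le b$. Then $O(1+b^a\lambda^{-1/\alpha})$ connected components of $\{u>y-\lambda\}$ cover $\{u\ge y\}$.

*Proof.* Let $K$ be the number of components that meet $\{u\ge y\}$ and contain neither $0$ nor $1$. On each such component $J$, the sup-norm distance from $u$ to the affine functions is at least $\lambda/2$. The scaled Sobolev–Poincaré inequality gives $\lambda\lesssim|J|^{\alpha-1/2}|u|_{\alpha,J}$, where $|u|_{\alpha,J}$ is the Sobolev seminorm on $J$. The squares of these seminorms sum to $O(1)$, and at least $K/2$ of the components have length at most $2b/K$. Hence $K\lambda^2\lesssim(b/K)^{2\alpha-1}$. ∎

**Proof of Theorem 4.** If $\beta\ge2$, then $\mathcal G_\beta\subset\mathcal G_2$ and $\zeta=4\alpha$. We may therefore assume $\beta\le2$. In this proof, $\lessapprox$ and $\approx$ hide powers of $\log(enp)$.

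The weighted family consists of two kinds of spaces.

- Histograms in one coordinate with $\nu$ equal bins, with weight of order $\ell+\log\nu$.
- Spans of a single indicator of $\prod_{j\in T}U_j$, where $T$ has at most $s$ elements and $U_j$ is a union of at most $K$ intervals with endpoints in $\nu_j^{-1}\mathbb Z$. The weight is of order $\ell+K\log(e\max_j\nu_j)$.

A union of $K$ intervals of total length at least $b$ keeps length at least $b/2$ when shrunk to the grid with $\nu=\lceil4K/b\rceil$. We do this without further comment, and always with $\log\nu\lessapprox1$.

Let $f=g(\sum_{j=1}^su_j)\in\mathcal M_s$, after relabeling the coordinates, and let $\rho=\|f\|\ge n^{-1/2}$. By Lemma 2, it suffices to find $W$ such that
$$\operatorname{cost}(W)/\|\Pi_Wf\|^2\lessapprox\rho^{-2-2/\zeta}.\tag{10}$$
Regard $x$ as uniformly distributed, and let $\mu_j$ be a median of $u_j$.

*Step 1: a product set carrying the energy.* A dyadic decomposition of $|f|$ gives $A\ge\rho/2$ with $A^2|\{|f|\ge A\}|\gtrapprox\rho^2$. By symmetry, we may assume the same bound for $\{f\ge A\}$.

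The variables $\pi_j(x)=|\{u_j\ge u_j(x_j)\}|$ are independent and stochastically at least uniform. Hence $P\{\prod_j\pi_j\le t\}\lesssim t\log^{s-1}(e/t)$. It follows that some $x$ with $f(x)\ge A$ has $\prod_j\pi_j(x)\gtrapprox\rho^2/A^2$. For this $x$, put $y_j=u_j(x_j)$, $b_j=|\{u_j\ge y_j\}|$ and $w=\prod_j b_j$. Then
$$g\Big(\sum_j y_j\Big)\ge A,\qquad\rho^2\lessapprox A^2w\le\rho^2.$$
Order the coordinates so that $b_1\le\dots\le b_s$, and put $L=2^{s+5}\rho^2/(A^2w)\lessapprox1$.

*Step 2: a large marginal suffices.* The marginal $\mathbb E[f\mid x_j]$ equals $m_j(u_j)$, where $m_j$ is nondecreasing and $1$-Lipschitz. Suppose its norm is $\gtrapprox\rho$. Applying Step 1 to it gives, up to sign, $A'$ and $y$ such that $m_j(y)\ge A'$ and $b=|\{u_j\ge y\}|\approx\rho^2/A'^2$.

The marginal is at least $A'/2$ on $\{u_j>y-A'/2\}$, so this set has measure $\lessapprox b$. By Lemma 6, it contains $K\lessapprox1+b\rho^{-1/\alpha}$ intervals of total length at least $b$. Projection onto their indicator retains energy $\gtrapprox\rho^2$. This indicator lies in a space of each kind, so the cost is
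$$\lessapprox\min\{K,\sqrt{K/b}\}\lessapprox\rho^{-1/(2\alpha)}.$$
Since $\zeta\le4\alpha$, (10) follows.

*Step 3: three cases.*

**Case 1: $b_1>1/L$.** Here $w\gtrapprox1$, so $\mathbb E|f|\gtrapprox\rho$. Resampling $x_j$ changes $f$ in the same direction as it changes $u_j$. The expected absolute change in $f$ therefore equals that in $m_j(u_j)$. Resampling the coordinates one at a time gives
$$\mathbb E|f|\le(2s+1)\max_j\mathbb E|m_j(u_j)|.$$
So Step 2 applies.

In the remaining cases $b_1\le1/L$. This implies $w\le1/L$, that is, $A^2\ge2^{s+5}\rho^2$.

**Case 2: $\beta>1$, and $\gamma=g'(t)>4A^{1-1/\beta}$ at some $t$ with $g(t)\in[0,A]$.** The Hölder condition gives $g'\in[\gamma/2,3\gamma/2]$ within distance $(\gamma/2)^{1/(\beta-1)}$ of $t$. Over this distance $g$ moves by more than $2A$ in each direction. By monotonicity, the bounds on $g'$ hold on all of $\{|g|\le A\}$.

Monotonicity also gives $|g(\sum_j\mu_j)|\le2^{s/2}\rho\le A/2$. Hence $y_j-\mu_j\ge A/(3s\gamma)$ for some $j$. With $X=\sum_{i\ne j}u_i$, we have
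$$P\{|g(\mu_j+X)|>A/2\}\le8\rho^2/A^2\le1/2 .$$
Thus $m_j(y_j)-m_j(\mu_j)\gtrsim A$. So $|m_j(u_j)|\gtrsim A$ on a set of measure at least $w/2$, and Step 2 applies again.

**Case 3: neither of the above.** Now $(g\vee0)\wedge A$ is $4A^{1-1/\beta}$-Lipschitz. With $\lambda=A^{1/\beta}/(16s)$, it changes by at most $A/4$ over a distance $s\lambda$. Put
$$\Gamma=A^{-1/(\alpha\beta)},\qquad K_j=1\vee\Gamma b_j^a.$$

We have $f\ge3A/4$ on $\prod_j\{u_j>y_j-\lambda\}$. The $j$th factor of this product therefore has measure $\lessapprox b_j$. By Lemma 6, it contains a union $U_j^+$ of $\lessapprox K_j$ intervals with total length at least $b_j$.

Similarly, $\{u_j<\mu_j+\lambda\}$ contains $O(1+\Gamma)$ intervals with total length at least $1/2$. Keep the longest fraction $b_j$ of them, rounding up. This gives a union $U_j^-$ of $O(K_j)$ intervals with total length at least $b_j/2$.

Fix $i$. Put $w_i=\prod_{j>i}b_j$ and $X=\sum_{j>i}u_j$, and let
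$$t_+=\sum_{j\le i}y_j-s\lambda,\qquad t_-=\sum_{j\le i}\mu_j+s\lambda.$$
Then $P\{g(t_++X)\ge3A/4\}\ge w_i$, whereas
$$P\{g(t_-+X)>A/2\}\le2^sP\{f\ge A/4\}\le Lw/2\le w_i/2.$$
In particular $t_+>t_-$, and monotonicity gives
$$\mathbb Eg(t_++X)-\mathbb Eg(t_-+X)\ge Aw_i/8 .$$
Hence $\mathbb E[f\mid x_1,\dots,x_i]$ is either at least $Aw_i/16$ on $\prod_{j\le i}U_j^+$, or at most $-Aw_i/16$ on $\prod_{j\le i}U_j^-$.

Projection onto the corresponding indicator retains energy $\gtrsim A^2ww_i\gtrapprox\rho^2w_i$, at cost $\lessapprox K_i$. For $i=1$, the indicator also lies in a histogram space of cost $\lessapprox\sqrt{K_1/b_1}$. The best of these spaces therefore has $\operatorname{cost}(W)/\|\Pi_Wf\|^2\lessapprox N/\rho^2$, where
$$N=\min\Big\{\min_i\frac{K_i}{w_i},\ \frac{\sqrt{K_1b_1}}w\Big\}.$$

If $N\le1$, then (10) holds. Otherwise write $\Gamma=N^{z_0}$ and $b_j=N^{-z_j}$. By the definition of $N$, this point satisfies (2) and (3) with positive parts. Lemma 3(ii) gives
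$$A^2w=N^{-2\alpha\beta z_0-\sum_j z_j}\le N^{-\zeta_s}.$$
Thus $N\lessapprox\rho^{-2/\zeta_s}$, which proves (10). ∎

## Appendix: Auxiliary results

**Proof of Lemma 1.** Condition $f$ on the stated event and multiply it by an independent uniform sign. The $\chi^2$ divergence of the resulting mixture from $P_0$ is the conditional expectation of $\cosh(n\langle f,f'\rangle)-1$. This integrand is nonnegative, so removing the conditioning costs at most a factor $c_0^{-2}$. Conclude with $d_{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Proof of Lemma 2.** Let $D=\dim W$ and $y=\Delta_W+\log(2/\eta)$. Reject if $n\|\Pi_WY\|^2>D+2\sqrt{Dy}+2y$ for some $W$. The inequality $P\{\chi_D^2>D+2\sqrt{Dy}+2y\}\le e^{-y}$ of [14] and a union bound control the Type I error. Under $f$, the statistic has mean $D+n\|\Pi_Wf\|^2$ and variance $2D+4n\|\Pi_Wf\|^2$. Chebyshev's inequality controls the Type II error. ∎

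**Proof of Lemma 3.** (i) Constraint (2) with $i=s$ gives $z_0\ge1$. Appending a zero therefore preserves feasibility, which proves monotonicity.

By (3), the objective is at least $(2\alpha\beta-\frac12)z_0+1+(1+a)z_1/2$. It could equal $2\alpha\beta+\frac12$ only if $z_0=1$ and $z_1=0$, and this violates (3). For the upper bound, take $z_j=1/(2s-1)$ for $j\ge1$ and $z_0=1+az_1$.

For $s=2$ and $\beta\le2$, put $B=2\alpha\beta$ and $q=(2+aB)/3$. The objective equals
$$(B-q)(z_0-az_2)+q\{z_0+(1-a)z_1+2z_2\}+\{1-(1-a)q\}(z_1-z_2).$$
All three coefficients are nonnegative. The objective is thus at least $B+q$, which is the stated value.

(ii) If $z_0\ge az_1$, there is nothing to prove. Otherwise let $i$ be the largest index with $z_0<az_i$. Then (2) with positive parts gives $i<s$ and $\sum_{j>i}z_j\ge1$. Delete $z_1,\dots,z_i$ and append $i$ zeros. Constraint (2) is preserved. The new constraint (3) is the sum of the old constraint (2) at index $i+1$ and the inequality $\sum_{j>i}z_j\ge1$. ∎

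**Proof of Lemma 4.** We use only the Hölder condition on $g^{(k)}$, so by scaling we may take $|J|=1$.

Let $J'\subset J$ be an interval, and let $T$ be the Taylor polynomial of $g$ at a point of $J'$. Then $|g-T|\le1$ on $J$ and $|g-T|\le|J'|^\beta$ on $J'$. Also $\sup_J|T|\lesssim|J'|^{-k}\sup_{J'}|T|$. For large $M_0$, these bounds give
$$\sup_{J'}|g|\ge cM_0|J'|^\beta.\tag{11}$$

For $t\in J$, the condition $|P(t)-g(t)|\le|g(t)|/8$ defines a closed convex set in the $(k+1)$-dimensional space of polynomials. Any $k+1$ of these sets, for distinct $t$, have compact intersection. By Helly's theorem, it suffices to satisfy the condition at any $k+2$ points $t_0<\dots<t_{k+1}$.

Let $J'=[t_0,t_{k+1}]$ and $w_i=\prod_{j\ne i}(t_i-t_j)$. The divided difference $D=\sum_i g(t_i)/w_i$ is the difference of two values of $g^{(k)}/k!$ in $J'$, divided by $|J'|$. Hence $|D|\le|J'|^{\beta-k-1}$.

Choose $i$ maximizing $\Omega=|g(t_i)/w_i|$, and let $P$ interpolate $g$ at the other $k+1$ points. Then $g(t_i)-P(t_i)=Dw_i$, so it remains to show that $|D|\le\Omega/8$.

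Let $Q$ interpolate $g$ at all $k+2$ points. On $J'$, Lagrange's formula gives $|Q|\le(k+2)\Omega|J'|^{k+1}$. Newton's formula and the bound on divided differences give $|g-P|\le|J'|^\beta$ and $|P-Q|\le|J'|^\beta$ there. By (11),
$$(k+2)\Omega\ge(cM_0-2)|J'|^{\beta-k-1}.$$
For large $M_0$, the right side is at least $8(k+2)|D|$. ∎
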